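# Sharp Limits on the Gain from Screening Annotators in Classification with Crowdsourced Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classifiers for crowdsourced data are often trained by adding up the cross-entropies of the individual annotators. This criterion ignores the dependence among labels of the same image, so a weak annotator can make it worse, and a common remedy is to discard such annotators and retrain. We determine the largest possible gain from doing so. For two classes and local estimation of the class probability, keeping all $R$ annotators inflates the asymptotic variance by at most $(5R-1)/(4R)$ relative to any screening or reweighting. At the decision boundary, the efficiency relative to the full likelihood is at least $4/5$ for every crowd with symmetric errors, and at least $0.654\ldots$ for every crowd. With three or more classes, the whole crowd is within a factor $4/3$ of each single member, yet discarding one annotator out of three can reduce the risk by an arbitrarily large factor. All the constants are best possible.

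*Key words and phrases:* Annotator screening, Composite likelihood, Confusion matrix, Noisy annotations, Relative efficiency.

## 1. Introduction

When several readers label the same medical image, their answers must be combined before or during training. A popular approach passes the output of a classifier through each annotator's confusion matrix (CM) and sums the resulting cross-entropy (CE) losses. Wang, Yi and Cao (in press) develop this approach for functional imaging data. Their Remark 5 recommends using the estimated CMs to find unreliable annotators, removing them, and training again.

At first sight this should not help. Once the CMs are known, the loss already discounts weak annotators, and one who answers at random contributes only a constant. However, all labels of an image descend from one true label, whereas the loss treats them as independent. A weak annotator can therefore dilute a strong one. In this paper we ask how large this effect can be, over all crowds of all sizes.

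### 1.1. Related work

The annotation model is due to Dawid and Skene (1979), and Raykar et al. (2010) fit its full likelihood with covariates. The summed CE was used by Rodrigues and Pereira (2018) and Tanno et al. (2019), and its identifiability was studied by Ibrahim et al. (2023). Raykar and Yu (2012) and Li and Liu (2015) give procedures for selecting annotators. Cheng et al. (2022) compare individual labels with majority votes in a different model. Li (2026) observes that an oracle-calibrated aggregate cannot suffer from additional judges. This monotonicity fails for the summed CE.

In statistical terms, the summed CE is an independence composite likelihood. Its sandwich variance, the optimal weighting of component scores, and the possibility that extra components reduce efficiency are well known (Lindsay, 1988; Cox and Reid, 2004; Lindsay et al., 2011). The classical worst-case bounds for incorrect weights (Tukey, 1948; Bloomfield and Watson, 1975) depend on a condition number. In our problem, that number diverges as the best annotator becomes accurate. We seek absolute bounds, in the spirit of the constant $0.864$ of Hodges and Lehmann (1956).

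Bounds on the information in conditionally independent observations appear in Sutskover et al. (2005) and Abbe and Boix-Adserà (2020), chiefly for symmetric channels with a uniform input. Proposition 3 below is a bound of this kind for arbitrary channels and any binary prior.

### 1.2. Contributions

Table 1 lists our results. To our knowledge, no efficiency bound valid for all crowds was previously available for this loss.

**Table 1.** Supremum of the asymptotic risk of the unscreened CE fit divided by that of a competitor. Fits are local unless stated otherwise.

| Classes | Competitor | Supremum |
|---|---|---|
| 2 | any screening or reweighting | $(5R-1)/(4R)$ |
| 2 | the same, in any parametric model | $(R+1)^2/(4R)$ |
| 2 | any regular estimator, at the decision boundary | $1.528\ldots$ |
| 2 | the same, when errors are symmetric | $5/4$ |
| $\ge3$ | any single annotator, worst contrast | $4/3$ |
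| $\ge3$ | any screening, reliabilities at most $\gamma$ | $(2-\gamma)^2/\{4(1-\gamma)\}$ |

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. Proofs are in the Supplementary Material at the end.

## 2. Notation and framework

Let $X\in L^2([0,1]^d)$ be an image with unobserved class $Y\in[K]$, and let $f^{\circledast}(X)$ be the vector of conditional class probabilities. We observe $n$ independent copies of $(X,\widetilde{\boldsymbol Y})$, where $\widetilde{\boldsymbol Y}=(\widetilde Y^{(1)},\ldots,\widetilde Y^{(R)})$ and $R\ge2$.

**Assumption 1.** *Given $(X,Y)$, the annotations are independent and $\mathbb P(\widetilde Y^{(r)}=j\mid X,Y=k)=A^{(r)}_{jk}$.*

**Remark 1.** This is the mechanism in the simulations of Wang, Yi and Cao. Their Section 2 factorizes the law of the labels given $X$ alone. Under that factorization the CE would be the full likelihood, and screening could not improve its asymptotic variance.

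Fix an image $x_0$ such that $f=f^{\circledast}(x_0)$ has positive entries. Expectations are taken with $Y\sim f$ unless stated otherwise. Put $D_f=\operatorname{diag}(f)$ and
$$W=D_f^{-1/2}\{(\mathbb I(Y=k))_{k\in[K]}-f\}.$$
Then $W$ has identity covariance on the space $\mathbb V=\{v:v\perp\sqrt f\}$ of dimension $K-1$. We regard the covariance matrices below as operators on $\mathbb V$. Define
$$U_r=\mathbb E(W\mid\widetilde Y^{(r)}),\qquad \Gamma_r=\operatorname{Cov}(U_r),\qquad \Gamma_{\rm all}=\operatorname{Cov}\{\mathbb E(W\mid\widetilde{\boldsymbol Y})\}.$$
We call $\Gamma_r$ the *reliability* of annotator $r$. It is the Fisher information of that annotator relative to a true label, and $0\preceq\Gamma_r\preceq I$.

For $K=2$ these are numbers, denoted by $\rho_r$ and $\rho_{\rm all}$. Here $\rho_r$ is the squared correlation of $Y$ and $\widetilde Y^{(r)}$. We write $s_r=\rho_r/(1-\rho_r)\in[0,\infty]$ and define $s_{\rm all}$ likewise. An annotator is *symmetric*, or a hammer-spammer, if the error probability $e_r$ is the same for both classes. At $f=(1/2,1/2)$, such an annotator has $\rho_r=(1-2e_r)^2$.

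For a panel $T\subseteq[R]$, let
$$S_T=\sum_{r\in T}\Gamma_r,\qquad Q_T=\sum_{r\in T}\Gamma_r^2.$$
We consider only panels with $S_T\succ0$, and omit the subscript when $T=[R]$.

## 3. Estimation with a panel of annotators

### 3.1. The cross-entropy fit

Screening takes place after the CMs have been estimated, so we hold them fixed. A trace penalty on them then plays no role. Let $\mathcal N$ index $m$ training images close to $x_0$, chosen without using labels. The local CE fit is
$$\widehat f_T=\arg\max_g\ \sum_{i\in\mathcal N}\sum_{r\in T}\log\big[\widehat A^{(r)}g\big]_{\widetilde Y_i^{(r)}},$$
where $g$ ranges over probability vectors.

**Assumption 2.** *As $n\to\infty$, we have $m\to\infty$, and both $\max_r\|\widehat A^{(r)}-A^{(r)}\|$ and $\max_{i\in\mathcal N}\|f^{\circledast}(X_i)-f\|$ are $o_p(m^{-1/2})$.*

**Remark 2.** Suppose that the CM estimates are consistent, $x_0$ is in the support of $X$, and $f^{\circledast}$ is continuous at $x_0$. Then nearest neighbors satisfy Assumption 2 if $m$ grows slowly enough. For estimation of the CMs, see Zhang et al. (2016).

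**Proposition 1.** *Under Assumptions 1 and 2, $\sqrt m\,D_f^{-1/2}(\widehat f_T-f)\to N(0,V_T)$ in distribution, where*
$$V_T=I+S_T^{-1}(S_T-Q_T)S_T^{-1}.\tag{3.1}$$

This is the usual sandwich formula, and true labels give $V_T=I$. The limit law of $2m\,\mathrm{KL}(f,\widehat f_T)$ has mean $\operatorname{tr}V_T$, which we call the asymptotic Kullback–Leibler (KL) risk.

### 3.2. Competing estimators

We call an estimator *additive* if it is asymptotically linear, in the scaling above, with influence function
$$\phi=\sum_r\phi_r(\widetilde Y^{(r)}),\qquad \mathbb E\phi_r=0,\qquad \mathbb E(\phi W^\top)=I.$$
The last condition expresses regularity. Write $V_\phi=\operatorname{Cov}(\phi)$. This class includes screening, reweighting, and replacing the CE by other smooth Fisher-consistent losses summed over annotators.

By the convolution theorem (van der Vaart, 1998, Chapter 8), every regular estimator based on the local sample has asymptotic covariance at least $V_{\rm ML}=\Gamma_{\rm all}^{-1}$. The full likelihood attains this bound.

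## 4. Theoretical properties

### 4.1. Screening and reweighting with two classes

**Theorem 1.** *Let $K=2$. The smallest variance of an additive estimator is $V_{\rm add}=1+1/\sum_rs_r$, and*
$$V\le V_{\rm add}+\frac{R-1}{4R}\le\frac{5R-1}{4R}\,V_{\rm add}.$$
*Both inequalities are equalities when one annotator is perfect and the others have reliability $1/(R+1)$. In that case, $V_{\rm add}$ is attained by screening.*

**Proposition 2.** *Let $K=2$. Adding an annotator with reliability $\rho>0$ to a panel $T$ increases the variance if and only if*
$$\rho<\frac{S_T(2Q_T-S_T)}{S_T^2+S_T-Q_T}.$$
*Some optimal panel consists of the $j$ most reliable annotators, for some $j$. If all $\rho_r\le1/2$, then the full panel is optimal.*

**Remark 3.** Screening can help only when some annotator is good. If every annotator is symmetric with error probability between $0.147$ and $1/2$, then nobody should be removed at the decision boundary, however poor the worst annotator is.

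A global model also requires weights across images, and this can increase the loss. Suppose that $\mathbb P(Y=1\mid X)=f_\vartheta(X)$ for a finite-dimensional parameter $\vartheta$, and that the CMs are known. Put $g=\nabla_\vartheta f_\vartheta/\{f_\vartheta(1-f_\vartheta)\}^{1/2}$. The reliabilities now depend on $X$, and the CE fit has sandwich covariance $H^{-1}JH^{-1}$, where
$$H=\mathbb E_X(Sgg^\top),\qquad J=\mathbb E_X\{(S^2+S-Q)gg^\top\}.$$
Additive influence functions have the form $\phi=\sum_r\phi_r(X,\widetilde Y^{(r)})$, with $\mathbb E\phi=0$ and $\mathbb E(\phi Wg^\top)=I$.

**Theorem 2.** *Let $K=2$, $\mathbb E\|g\|^2<\infty$ and $H\succ0$. For every additive $\phi$,*
$$H^{-1}JH^{-1}\preceq\frac{(R+1)^2}{4R}\operatorname{Cov}(\phi).$$
*The constant is best possible, even for comparison with screening alone.*

### 4.2. Arbitrary estimators with two classes

Nonadditive estimators can also exploit patterns of agreement among annotators. The next inequality limits the information in these patterns. Let $\epsilon=\min(f_1,f_2)$.

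**Proposition 3.** *For $K=2$,*
$$1+\frac{s_{\rm all}}\epsilon\le\prod_{r=1}^R\Big(1+\frac{s_r}\epsilon\Big).$$
*Equality holds if there is a class of probability $\epsilon$ that no annotator ever mislabels.*

**Theorem 3.** *For $K=2$, the supremum of $V/V_{\rm ML}$ over all crowds is*
$$C(\epsilon)=\sup_{t>0}\Big(1+\frac1t\Big)\frac{\epsilon(e^{t/\epsilon}-1)}{1+\epsilon(e^{t/\epsilon}-1)}.$$
*The supremum of $V_{\rm add}/V_{\rm ML}$ is the same. In particular,*
$$C(1/2)=\max_{t>0}\,(1+1/t)\tanh t=1.528\ldots$$

**Theorem 4.** *Let $K=2$ and $f=(1/2,1/2)$. For every crowd of symmetric annotators, $V\le\frac54V_{\rm ML}$. The constant is best possible.*

**Remark 4.** By Theorem 3, the unweighted CE has the best worst-case efficiency among all additive methods. At the decision boundary, where estimation error changes the predicted class, this efficiency is $0.654\ldots$. The guarantee deteriorates for rare classes, since $C(\epsilon)\to\infty$ as $\epsilon\to0$.

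### 4.3. Three or more classes

**Theorem 5.** *Let $K\ge3$.*

*(a) If $\Gamma_r\succ0$, then $\operatorname{tr}V\le\frac{5R-1}{4R}\operatorname{tr}V_{\{r\}}$. Equality can hold when $f$ is uniform.*

*(b) If $\Gamma_r\succ0$, then $V\preceq\frac43V_{\{r\}}$. For every $f$, the constant is best possible over all crowds.*

*(c) Suppose that $\Gamma_r\preceq\gamma I$ for all $r$, where $0<\gamma<1$. Then every additive estimator satisfies*
$$V\preceq\kappa(\gamma)V_\phi,\qquad \kappa(\gamma)=\frac{(2-\gamma)^2}{4(1-\gamma)}.$$
*For every $f$, the supremum of $\operatorname{tr}V/\operatorname{tr}V_T$ over such crowds and their panels equals $\kappa(\gamma)$.*

**Remark 5.** The upper bound in (c) is an application of the classical Kantorovich inequality. The new point is that screening attains it as soon as there are three classes. The gain is therefore unbounded as $\gamma\to1$, whereas for two classes it stays below $5/4$.

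## 5. Numerical illustrations

### 5.1. Five symmetric annotators

Table 2 evaluates the variance formulas at $f=(1/2,1/2)$. Four annotators have error probability $0.3$, and the fifth has error probability $e$. The first row is almost exactly the worst case in Theorem 1. At $e=0.1$, screening no longer helps.

**Table 2.** Asymptotic variance relative to true labels.

| $e$ | All annotators | Best panel | Best additive | Full likelihood |
|---|---|---|---|---|
| 0 | 1.20 | 1.00 | 1.00 | 1.00 |
| 0.05 | 1.33 | 1.23 | 1.20 | 1.18 |
| 0.1 | 1.47 | 1.47 | 1.39 | 1.34 |
| 0.3 | 2.05 | 2.05 | 2.05 | 1.94 |

### 5.2. Three classes and three annotators

Let $f$ be uniform and $0<t<1/4$. Take
$$A^{(1)}=\begin{pmatrix}1&2t&0\\0&\frac12-t&\frac12\\0&\frac12-t&\frac12\end{pmatrix},\qquad 
A^{(3)}=\frac12\begin{pmatrix}0&0&0\\1&1+3t&1-3t\\1&1-3t&1+3t\end{pmatrix},$$
and obtain $A^{(2)}$ by exchanging the last two columns of $A^{(1)}$. The average CM is diagonally dominant in the sense of Wang, Yi and Cao.

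Use the basis $(2,-1,-1)/\sqrt6$, $(0,1,-1)/\sqrt2$ of $\mathbb V$. Then $\Gamma_3=\operatorname{diag}(0,6t^2)$, and $\Gamma_1,\Gamma_2$ are $w_\pm w_\pm^\top$, where
$$w_\pm=\frac{(1-t,\ \pm\sqrt3\,t)^\top}{\sqrt{(1+2t)(1-t)}}.$$
By (3.1), $V_{\{1,2\}}$ and $V$ are diagonal, and their first entries tend to one as $t\to0$. Their second entries are $1/(2t)$ and $\{1+o(1)\}/(24t^2)$, respectively. Removing the third annotator thus divides the KL risk by about $1/(12t)$.

The reason is that a disagreement between the first two annotators about label 1 reveals whether $Y=2$ or $Y=3$. The CE mixes this rare but precise signal with the much noisier third label.

## 6. Discussion

For two classes, the local CE fit is protected against weak annotators: screening can reduce its variance by at most one fifth. This protection can fail with more classes, because annotators may be informative jointly about a contrast that none of them measures well alone. Such crowds, and rare classes, favor the full likelihood.

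Our results are first-order asymptotic comparisons under conditional independence. They cover local fits and fixed parametric models, with CMs whose estimation error is negligible. They do not give constants for networks of growing size or for joint training of the CMs. The sharp screening constant for multiclass hammer-spammers at nonuniform $f$ also remains open.

## Supplementary Material

### S1. Proof of Proposition 1 and a bound for additive estimators

Parametrize the class probabilities as $f+D_f^{1/2}u$ with $u\in\mathbb V$. The score of $Y$ at zero is $W$, so the score of $\widetilde Y^{(r)}$ is $U_r$. Every centered function of $Y$ is linear in $W$, and $\mathbb E(U_rW^\top)=\Gamma_r$. Hence $\mathbb E(U_r\mid Y)=\Gamma_rW$. Conditional independence gives $\mathbb E(U_rU_{r'}^\top)=\Gamma_r\Gamma_{r'}$ for $r\ne r'$. Therefore
$$\operatorname{Cov}\Big(\sum_{r\in T}U_r\Big)=S_T^2+S_T-Q_T.$$

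Given the images, the squared Hellinger distance between the local labels and an i.i.d. sample generated from $f$ is $O(m\max_{i\in\mathcal N}\|f^{\circledast}(X_i)-f\|^2)=o_p(1)$. We may thus work with the i.i.d. sample.

The averaged criterion is concave and smooth near zero. Its Hessian tends to $-S_T$ uniformly on shrinking neighborhoods. Estimating the CMs changes its gradient by $o_p(m^{-1/2})$. Taylor expansion and concavity give the influence function $S_T^{-1}\sum_{r\in T}U_r$, which proves (3.1). ∎

Now let $\phi$ be additive and $v\in\mathbb V$. Write $v^\top\phi_r=w_r^\top U_r+\zeta_r$, with $\zeta_r$ uncorrelated with $U_r$. Then $\mathbb E(\zeta_rW)=\mathbb E(\zeta_rU_r)=0$, so $\mathbb E(\zeta_r\mid Y)=0$. Conditioning on $Y$ yields
$$v^\top V_\phi v\ge\|v\|^2+\sum_rw_r^\top(\Gamma_r-\Gamma_r^2)w_r,\qquad \sum_r\Gamma_rw_r=v,\tag{S1}$$
with equality when all $\zeta_r=0$.

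### S2. Proofs of Theorem 1 and Proposition 2

For $K=2$, minimizing (S1) by the Cauchy–Schwarz inequality gives $V_{\rm add}=1+1/\sum_rs_r$.

Let $\rho_1$ be the largest reliability. Since $\sum_rs_r\le S/(1-\rho_1)$, we have $V_{\rm add}\ge1+(1-\rho_1)/S$, also when $\rho_1=1$. Put $y=1-\rho_1/S$. From $Q\ge\rho_1^2+(S-\rho_1)^2/(R-1)$, we obtain
$$V-V_{\rm add}\le\frac{\rho_1S-Q}{S^2}\le y(1-y)-\frac{y^2}{R-1}\le\frac{R-1}{4R}.\tag{S2}$$
The multiplicative bound follows because $V_{\rm add}\ge1$. Substitution verifies the equality case. ∎

For Proposition 2, adding an annotator of reliability $\rho$ to $T$ gives variance $1+\omega_T(\rho)$, where
$$\omega_T(\rho)=\frac{S_T-Q_T+\rho-\rho^2}{(S_T+\rho)^2}.$$
Rearranging $\omega_T(\rho)>\omega_T(0)$ gives the stated criterion. If all $\rho_r\le1/2$, then $2Q_T\le S_T$ for every $T$, so no addition increases the variance.

Take an optimal panel and delete its members of reliability zero. If one member remains, that member is a most reliable annotator, since $V_{\{r\}}=1/\rho_r$. Otherwise write the panel as $T\cup\{r\}$, for any member $r$. The derivative $\omega_T'(\rho)$ has the sign of $2Q_T-S_T-\rho(1+2S_T)$, which decreases in $\rho$. Optimality gives $\omega_T(\rho_r)\le\omega_T(0)$, so $\omega_T$ is strictly decreasing beyond $\rho_r$. Hence no excluded annotator is more reliable than $r$. ∎

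### S3. Proof of Theorem 2

Put $F=\mathbb E_X\{gg^\top/V_{\rm add}(X)\}$. Applying (S1) conditionally on $X$ gives
$$\{\mathbb E(v^\top\phi\,W\mid X)\}^2\le\mathbb E\{(v^\top\phi)^2\mid X\}/V_{\rm add}(X).$$
By Cauchy–Schwarz, $(v^\top w)^2\le\operatorname{Var}(v^\top\phi)\,w^\top Fw$ for all $v,w$. Thus $\operatorname{Cov}(\phi)\succeq F^{-1}$.

For fixed $X$, let $N$ be a sum of independent Bernoulli variables with means $\rho_r$. Then $\mathbb EN=S$ and $\mathbb EN^2=S^2+S-Q$. Since $1+\sum_rs_r\le\prod_r(1+s_r)$, we also have $1/V_{\rm add}\le\mathbb P(N>0)$. The inequality
$$N^2+R\,\mathbb I(N>0)\le(R+1)N$$
therefore implies $J+RF\preceq(R+1)H$. Completing the square, as in the usual proof of the matrix Kantorovich inequality, gives
$$H^{-1}JH^{-1}\preceq(R+1)H^{-1}-RH^{-1}FH^{-1}\preceq\frac{(R+1)^2}{4R}F^{-1}.$$

For sharpness, take one perfect annotator and $R-1$ symmetric annotators with error probability $\eta$. Let $X$ take two values, at which $f_\vartheta=1/2$ and $f_\vartheta=\eta^2$. Choose a scalar parametrization for which $\mathbb P(X=x)g(x)^2$ equals $1$ and $R$, respectively.

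As $\eta\to0$, the imperfect reliabilities tend to one at the first value and to zero at the second. Hence $H\to2R$ and $J\to R^2+R$. The perfect annotator alone has variance $1/(R+1)$, so the ratio tends to $(R+1)^2/(4R)$. ∎

### S4. Proofs of Proposition 3 and Theorem 3

We may assume that all $s_r$ are finite. Consider any finite-valued observation $Z$ with class-conditional laws $P_1,P_2$ and reliability $\rho$. Then
$$1-\rho=\mathbb E\operatorname{Var}(W\mid Z)=\sum_zh(z),\qquad h=\frac{P_1P_2}{f_1P_1+f_2P_2}.$$
By Cauchy–Schwarz,
$$1+s=\frac1{\sum_zh(z)}=\min_\nu\Big\{f_1\sum_z\frac{\nu(z)^2}{P_2(z)}+f_2\sum_z\frac{\nu(z)^2}{P_1(z)}\Big\},\tag{S3}$$
where $\nu$ ranges over probability vectors supported on $\{h>0\}$.

Let $\nu_r$ be the minimizer for annotator $r$, and denote its two sums by $1+x_r$ and $1+y_r$. Then $x_r,y_r\ge0$ and $f_1x_r+f_2y_r=s_r$. Using $\nu=\bigotimes_r\nu_r$ in (S3) for the whole crowd gives
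$$s_{\rm all}\le\sum_{T\ne\emptyset}\Big(f_1\prod_{r\in T}x_r+f_2\prod_{r\in T}y_r\Big).$$
Each summand is at most
$$\epsilon^{1-|T|}\Big\{\prod_{r\in T}(f_1x_r)+\prod_{r\in T}(f_2y_r)\Big\}\le\epsilon^{1-|T|}\prod_{r\in T}s_r.$$
Summing over $T$ proves the inequality.

Suppose that $f_1=\epsilon$, $A^{(r)}_{11}=1$ and $A^{(r)}_{12}=b_r$. Then $h$ is supported on a single outcome. Formula (S3) gives $1+s_r/\epsilon=1/b_r$ and $1+s_{\rm all}/\epsilon=1/\prod_rb_r$, so equality holds. ∎

For Theorem 3, note that $\epsilon(e^{t/\epsilon}-1)$ decreases in $\epsilon$. Hence $C(\epsilon)\ge C(1/2)\ge2\tanh1>3/2$. If some $\rho_r>4/5$, then Theorem 1 gives $V\le1/\rho_r+1/4<3/2$. This suffices because $V_{\rm ML}\ge1$.

Otherwise, for every $r$,
$$\epsilon\log(1+s_r/\epsilon)\le\tfrac12\log(1+2s_r)=\operatorname{artanh}\rho_r\le\rho_r+\frac{\rho_r^3}{3(1-\rho_r^2)}\le\rho_r+\rho_r^2.$$
Put $t=S^2/(S-Q)$, so that $V=1+1/t$ and $S+Q\le t$. Proposition 3 gives $s_{\rm all}\le\epsilon(e^{t/\epsilon}-1)$. Since $1/V_{\rm ML}=s_{\rm all}/(1+s_{\rm all})$, we conclude that $V/V_{\rm ML}\le C(\epsilon)$.

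Conversely, take $R$ identical annotators from the equality case of Proposition 3, with $s_r=t/R$. Then $V=V_{\rm add}=1+1/t$, and $s_{\rm all}\to\epsilon(e^{t/\epsilon}-1)$ as $R\to\infty$. ∎

### S5. Proof of Theorem 4

The claim is equivalent to
$$1-\rho_{\rm all}\ge\frac{4(1-Q)-(S-2)^2}{4(S^2+S-Q)}.\tag{S4}$$
We may assume that the numerator is positive. In particular, $Q<1$.

*Step 1: a bound on the posterior variance.* Write $1-2e_r=\tanh\lambda_r$, and code the labels as $z_r=\pm1$. Their conditional laws are $2^{-R}Be^{\pm L(z)}$, where $L(z)=\sum_r\lambda_rz_r$ and $B=\prod_r(1-\rho_r)^{1/2}$. The function $y\mapsto1/\cosh\sqrt y$ is log-convex, by the product formula for $\cosh$. Jensen's inequality gives
$$1-\rho_{\rm all}=B\,2^{-R}\sum_z\frac1{\cosh L(z)}\ge\frac B{\cosh\Lambda},\qquad \Lambda^2=\sum_r\lambda_r^2.$$

*Step 2: reduction to two variables.* Put $q=\sqrt Q$, $x=S-q\ge0$ and $\lambda=\operatorname{artanh}\sqrt q$. We have $\sum_r\rho_r^j\le q^j$ for $j\ge2$. Both $-\log(1-\rho)$ and $\operatorname{artanh}^2\sqrt\rho$ are power series with leading term $\rho$ and nonnegative coefficients. Therefore
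$$B^{-1}\le e^{x/2}\cosh\lambda,\qquad \Lambda^2\le x+\lambda^2.$$

The function $\sigma(y)=\sinh\sqrt y/\sqrt y=\prod_{j\ge1}\{1+y/(j\pi)^2\}$ satisfies $\sigma(\lambda^2+y)\le\sigma(\lambda^2)\sigma(y)$. Integrating over $0\le y\le x$ gives
$$\cosh\sqrt{x+\lambda^2}\le\cosh\lambda+\frac{\sinh\lambda}\lambda(\cosh\sqrt x-1).$$
Moreover, $\lambda/\tanh\lambda=\sum_{j\ge0}q^j/(2j+1)\ge(1-q/3)^{-1}$. Combining these bounds,
$$\frac{\cosh\Lambda}B\le\frac{(1-q)\alpha+q\beta}{1-q},\qquad \alpha=e^{x/2}\cosh\sqrt x,\quad \beta=\frac{2\alpha+e^{x/2}}3.$$

Thus (S4) follows if
$$4(1-q)\{x^2+x+(2x+1)q\}-\{x(4-x)+(4-2x)q-5q^2\}\{(1-q)\alpha+q\beta\}\ge0.$$
The left side equals
$$(1-q)^3xD_1+q(1-q)^2D_2+q^2(1-q)D_3+q^3(x-1)^2\beta,$$
where
$$\begin{aligned}
D_1&=4+4x-(4-x)\alpha,\\
D_2&=4+16x+8x^2-x(4-x)\beta-(4+6x-2x^2)\alpha,\\
D_3&=4+12x+4x^2-(4+6x-2x^2)\beta+(x-1)^2\alpha.
\end{aligned}$$

*Step 3: each $D_i$ is nonnegative for $x\ge0$.* The Taylor coefficients of $\alpha$ satisfy
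$$(2j)!\,\alpha_j=1,\ 2,\ 10,\ 76,\ 764,\ 9496,\ 140152\qquad(j=0,\ldots,6),$$
and those of $\beta$ are $\beta_j=(2\alpha_j+2^{-j}/j!)/3$.

The sequence $(\alpha_j)$ is a convolution of positive log-concave sequences, so it is log-concave. Since $\alpha_4/\alpha_3<1/4$, we have $\alpha_j\le\alpha_{j-1}/4$ and $\beta_j\le\beta_{j-1}/4$ for all $j\ge4$. Consequently, every coefficient of order at least five in $D_1,D_2,D_3$ is nonnegative. Computing the initial coefficients and rounding down gives
$$\begin{aligned}
D_1&\ge x(1-0.6667x-0.0056x^2+0.0297x^3+0.0084x^4),\\
D_2&\ge x(2-1.367x^2+0.134x^3+0.110x^4+0.027x^5),\\
D_3&\ge1+1.66x-0.87x^2-0.29x^3+0.34x^4.
\end{aligned}$$

For $j\ge3$ and $c>0$, the tangent to $x^{j-1}$ at $c$ gives
$$x^j\ge(j-1)c^{j-2}x^2-(j-2)c^{j-1}x.$$
Use this inside the parentheses, with $c=2$ in the first line and $c=7/4$ in the second. Use $x^4\ge2x^3-x^2$ in the third line. We obtain
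$$\begin{aligned}
D_1&\ge x(1-0.92x+0.214x^2),\\
D_2&\ge x(2-2.35x+0.691x^2),\\
D_3&\ge1+x(1.66-1.21x+0.39x^2).
\end{aligned}$$
All three quadratics have negative discriminant, which proves (S4).

For sharpness, realize the equality case of Theorem 1 with symmetric annotators. It has $V_{\rm ML}=1$ and $V\to5/4$ as $R\to\infty$. ∎

### S6. Proof of Theorem 5

We use two constructions, both available at every $f$.

*Weak crowds.* For small $w\in\mathbb V$, consider an annotator who reports label 1 with probability $(1+w^\top W)/2$ and label 2 otherwise. The reliability is $ww^\top$. Splitting a matrix $G\succeq0$ into many small rank-one terms gives a crowd with $\sum_r\Gamma_r=G$ and with $\sum_r\Gamma_r^2$ arbitrarily small. We call this a weak crowd of total $G$, and always let $\sum_r\Gamma_r^2\to0$ before taking other limits.

*A specialist.* Let $e_1^\top W$ be the standardized indicator of $\{Y=1\}$, and extend $e_1$ to an orthonormal basis of $\mathbb V$. A suitably noisy report of this indicator has reliability $\gamma e_1e_1^\top$, for any prescribed $\gamma\in(0,1]$.

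In (a) and (b), write $\Gamma=\Gamma_r$ and $M=S^{-1}$. Then $V_{\{r\}}=\Gamma^{-1}$ and $M\preceq\Gamma^{-1}$.

**(a)** Convexity of the matrix square gives $Q\succeq\Gamma^2+(S-\Gamma)^2/(R-1)$. Hence
$$\operatorname{tr}V\le K-1+\operatorname{tr}M-\|\Gamma M\|_F^2-\frac{\|I-\Gamma M\|_F^2}{R-1}.$$
Work in an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$, and put $x_i=\gamma_iM_{ii}\in[0,1]$. Dropping the off-diagonal squares gives
$$\operatorname{tr}V\le\sum_i\Big\{1+\frac{x_i}{\gamma_i}-x_i^2-\frac{(1-x_i)^2}{R-1}\Big\}\le\sum_i\Big\{\frac1{\gamma_i}+x_i(1-x_i)-\frac{(1-x_i)^2}{R-1}\Big\}.$$
The claim follows from the last inequality in (S2) and $\gamma_i\le1$.

At uniform $f$, the CM $\theta I+(1-\theta)\mathbf 1\mathbf 1^\top/K$ has reliability $\theta^2I$. The equality case of Theorem 1 therefore applies.

**(b)** For $v\in\mathbb V$, put $u=\Gamma^{-1/2}v$ and $y=\Gamma^{1/2}Mv$. Since $\Gamma\preceq S$, we have $\|y\|^2\le u^\top y$. Since $Q\succeq\Gamma^2$,
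$$v^\top Vv\le u^\top\Gamma u-y^\top\Gamma y+u^\top y.\tag{S5}$$
Using $0\preceq\Gamma\preceq I$, we find
$$\begin{aligned}
3(u^\top\Gamma u-y^\top\Gamma y)&=(2u-y)^\top\Gamma(2u-y)-(u-2y)^\top\Gamma(u-2y)\\
&\le\|2u-y\|^2\le4\|u\|^2-3u^\top y.
\end{aligned}$$
Thus $v^\top Vv\le\frac43\|u\|^2=\frac43v^\top V_{\{r\}}v$.

For sharpness, mix the CM of a noiseless specialist with a small multiple of the identity. This gives reliabilities $\Gamma\succ0$ tending to $e_1e_1^\top$. Set
$$u=(2\sqrt2\,e_1+e_2)/3,\qquad z=(\sqrt2\,e_1-e_2)/3,\qquad v=\Gamma^{1/2}u,$$
and add a weak crowd of total $\ell\,\Gamma^{1/2}zz^\top\Gamma^{1/2}$. Then (S5) is an equality in the weak-crowd limit. As $\ell\to\infty$,
$$y=(I+\ell zz^\top)^{-1}u\to(\sqrt2\,e_1+2e_2)/3.$$
Letting $\Gamma\to e_1e_1^\top$, the right side of (S5) tends to $8/9-2/9+2/3=4/3$, while $\|u\|=1$.

**(c)** Take $w_r$ from (S1). Stack the vectors $\Gamma_r^{1/2}S^{-1}v$ into $a$ and the vectors $\Gamma_r^{1/2}w_r$ into $b$. Let $D$ be block diagonal with blocks $I-\Gamma_r$. Then
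$$v^\top Vv=\|v\|^2+a^\top Da,\qquad v^\top V_\phi v\ge\|v\|^2+b^\top Db,\qquad a^\top b=\|a\|^2.$$
The spectrum of $D$ lies in $[1-\gamma,1]$. The Kantorovich and Cauchy–Schwarz inequalities give
$$(a^\top Da)(a^\top D^{-1}a)\le\kappa(\gamma)\|a\|^4\le\kappa(\gamma)(b^\top Db)(a^\top D^{-1}a).$$
Since $\kappa(\gamma)\ge1$, this proves the upper bound.

For sharpness, put $\gamma'=\gamma/(1-\gamma)^2$ and $c=1/(2-\gamma)$. Let $T$ consist of a specialist with reliability $\gamma e_1e_1^\top$ and a weak crowd of total
$$\gamma'(e_1+\delta e_2)(e_1+\delta e_2)^\top+\sum_{j\ge3}e_je_j^\top.$$
The full panel adds a weak crowd of total $\ell(e_1+c\delta e_2)(e_1+c\delta e_2)^\top$.

Rescale the second coordinate in (3.1) by $\delta$. As $\delta\to0$, we see that $\delta^2\operatorname{tr}V$ tends to the variance of a weighted least squares estimate of $\vartheta_2$. This estimate uses independent measurements of
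$$\vartheta_1,\qquad\vartheta_1+\vartheta_2,\qquad\vartheta_1+c\vartheta_2,$$
with weights $\gamma,\gamma',\ell$ and variances $(1-\gamma)/\gamma,\ 1/\gamma',\ 1/\ell$.

For the panel $T$, the third measurement is absent, and the corresponding limit is
$$\frac{1-\gamma}\gamma+\frac1{\gamma'}=\frac{(1-\gamma)(2-\gamma)}\gamma.$$
For the full panel, let $\ell\to\infty$, so that $\vartheta_1+c\vartheta_2$ becomes known. The first two measurements then estimate $-c\vartheta_2$ and $(1-c)\vartheta_2$. They receive equal weights, because $c^2\gamma=(1-c)^2\gamma'$. The limiting variance is
$$\frac14\Big(\frac{1-\gamma}{c^2\gamma}+\frac1{c^2\gamma}\Big)=\frac{(2-\gamma)^3}{4\gamma}.$$
The ratio of the two limits is $\kappa(\gamma)$. ∎

## References

Abbe, E. and E. Boix-Adserà (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability 30*, 1066–1090.

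Bloomfield, P. and G. S. Watson (1975). The inefficiency of least squares. *Biometrika 62*, 121–128.

Cheng, C., H. Asi, and J. Duchi (2022). How many labelers do you have? A closer look at gold-standard labels. *arXiv:2206.12041*.

Cox, D. R. and N. Reid (2004). A note on pseudolikelihood constructed from marginal densities. *Biometrika 91*, 729–737.

Dawid, A. P. and A. M. Skene (1979). Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics 28*, 20–28.

Hodges, J. L. and E. L. Lehmann (1956). The efficiency of some nonparametric competitors of the t-test. *Annals of Mathematical Statistics 27*, 324–335.

Ibrahim, S., T. Nguyen, and X. Fu (2023). Deep learning from crowdsourced labels: Coupled cross-entropy minimization, identifiability, and regularization. *International Conference on Learning Representations*.

Li, H. and Q. Liu (2015). Cheaper and better: Selecting good workers for crowdsourcing. *AAAI Conference on Human Computation and Crowdsourcing*.

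Li, Y. (2026). Calibrate, don't curate: Label-efficient estimation from noisy LLM judges. *arXiv:2605.09702*.

Lindsay, B. G. (1988). Composite likelihood methods. *Contemporary Mathematics 80*, 221–239.

Lindsay, B. G., G. Y. Yi, and J. Sun (2011). Issues and strategies in the selection of composite likelihoods. *Statistica Sinica 21*, 71–105.

Raykar, V. C. and S. Yu (2012). Eliminating spammers and ranking annotators for crowdsourced labeling tasks. *Journal of Machine Learning Research 13*, 491–518.

Raykar, V. C., S. Yu, L. H. Zhao, G. H. Valadez, C. Florin, L. Bogoni, and L. Moy (2010). Learning from crowds. *Journal of Machine Learning Research 11*, 1297–1322.

Rodrigues, F. and F. C. Pereira (2018). Deep learning from crowds. *AAAI Conference on Artificial Intelligence*.

Sutskover, I., S. Shamai, and J. Ziv (2005). Extremes of information combining. *IEEE Transactions on Information Theory 51*, 1313–1325.

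Tanno, R., A. Saeedi, S. Sankaranarayanan, D. C. Alexander, and N. Silberman (2019). Learning from noisy labels by regularized estimation of annotator confusion. *IEEE/CVF Conference on Computer Vision and Pattern Recognition*, 11244–11253.

Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics 19*, 91–92.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, S., G. Y. Yi, and G. Cao (in press). Functional imaging data classification with crowdsourced noisy labels. *Statistica Sinica*. doi:10.5705/ss.202025.0231.

Zhang, Y., X. Chen, D. Zhou, and M. I. Jordan (2016). Spectral methods meet EM: A provably optimal algorithm for crowdsourcing. *Journal of Machine Learning Research 17*(102), 1–44.
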